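# The Optimal Approximation Ratio for Submodular Maximization and Bandits Under Multiple Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular bandit algorithms are evaluated against a fraction $\alpha$ of the optimal reward. Under the intersection of a $k$-system and $l$ knapsack constraints, the known values of $\alpha$ are of order $1/(k+l)$, even in the offline setting. We determine the best ratio that holds for every fixed number of knapsacks. For every $k\ge3$, it is

$$\alpha_k=\frac{1-\mathrm e^{-(k+1)}}{k+1}.$$

We give a polynomial-time $(\alpha_k-\varepsilon)$-approximation algorithm for all $k\ge1$ and all fixed $l$. For $k\ge3$, we prove that the ratio $\alpha_k+\varepsilon$ requires exponentially many oracle queries once $l$ is a sufficiently large constant. Thus, a fixed number of knapsacks makes the greedy ratio $1/(k+1)$ unattainable, but the loss is exponentially small in $k$. The same threshold holds for the linear submodular bandit problem of fixed dimension. Below it, we obtain $\widetilde O(\sqrt T)$ regret even with full-bandit feedback. Above it, efficient learners incur linear regret.

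## 1 INTRODUCTION

A recommender system usually shows a list of items, and a good list covers many interests of the user without repeating itself. Yue and Guestrin (2011) modeled this task as the *linear submodular bandit problem*. In this problem, the value of a list is an unknown non-negative combination of known submodular functions.

Lists must also obey rules. A news service may limit the number of articles per topic, per publisher and per region, and these limits together form a *$k$-system constraint*. It may also have budgets for reading time, screen space and license fees, which are *knapsack constraints*. Takemori et al. (2020) introduced the bandit problem under a $k$-system and $l$ knapsacks. They bounded the regret against a fraction

$$\alpha=\frac1{(1+\varepsilon)(k+2l+1)}$$

of the optimum, which is the offline ratio of Badanidiyuru and Vondrák (2014).

The ratio $\alpha$ is the leading term of such a guarantee. Changing it changes the guaranteed reward by an amount linear in the horizon $T$, while the regret term is of order $\sqrt T$. However, the best possible ratio has not been known. Later algorithms reduced the coefficient of $l$, but their ratios for general $k$-systems still tend to zero as $l$ grows. The known hardness results for $k$-systems do not use knapsacks at all.

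For a matroid, any fixed number of knapsacks can be added with an arbitrarily small loss (Chekuri et al., 2010). One might therefore expect the answer for $k$-systems to be the greedy ratio $1/(k+1)$ of Fisher et al. (1978). In this study, we show that the answer is a strictly smaller number, and we compute it.

### OUR CONTRIBUTIONS

1. We give an offline algorithm with ratio $\alpha_k-\varepsilon$ for any $k$-system and any fixed number of knapsacks (Theorem 1). If the costs are small, it is polynomial in $l$ as well. For $k=3$ and $l=10$, the ratio is about $0.245$. The ratio of Takemori et al. (2020) is $1/24$, and the best earlier offline ratio known to us is $1/14$.

2. We prove a matching hardness result for every $k\ge3$ (Theorem 2). It needs no complexity assumption. To our knowledge, it is the first proof that a fixed number of knapsacks makes monotone submodular maximization over $k$-systems strictly harder.

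3. We show that $\alpha_k$ is also the threshold of the bandit problem (Theorem 3). Our learner observes only the total reward of each list. Takemori et al. (2020) left this *full-bandit* setting open.

## 2 RELATED WORK

### 2.1 SUBMODULAR MAXIMIZATION

Table 1 lists the closest results. Li et al. (2022) improved the ratio of Badanidiyuru and Vondrák (2014) in nearly linear time. They also noted that an idea of Badanidiyuru et al. (2020) gives $1/(k+l+1)$ with a larger running time.

**Table 1.** Ratios for monotone objectives. Terms in $\varepsilon$ are omitted.

| Reference | Constraint | Knapsacks | Result |
|---|---|---|---|
| Fisher et al. (1978) | $k$-system | none | $1/(k+1)$ |
| Badanidiyuru and Vondrák (2014) | $k$-system | $l$ | $1/(k+2l+1)$ |
| Li et al. (2022) | $k$-system | $l$ | $1/(k+\frac74l+1)$; $1/(k+l+1)$ |
| Chekuri et al. (2010) | matroid | fixed $l$ | $1-1/\mathrm e$ |
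| Chekuri et al. (2014) | $k$-matchoid | fixed $l$ | $\Omega(1/k)$ |
| Badanidiyuru et al. (2020) | $k$-matchoid | $l\le k$ | $1/(k+1)$ |
| Sarpatwar et al. (2019) | $k$ matroids | one | $\alpha_k$ |
| Feldman et al. (2023) | $k$-extendible system | none | hardness $1-\mathrm e^{-1/k}$ |
| **Theorem 1** | $k$-system | fixed $l$ | $\alpha_k$ |
| **Theorem 2** | $k$-system, $k\ge3$ | large fixed $l$ | hardness $\alpha_k$ |

The constant $\alpha_k$ already appears in the local search of Sarpatwar et al. (2019). That method relies on exchanges in matroids, and so does the random-order rounding of Adamczyk and Włodarczyk (2018). A general $k$-system has no such exchanges, because inserting one element may force the removal of arbitrarily many others.

We use several known ideas.

- Large costs are handled by the enumeration of Kulik et al. (2013).
- Lemma 3 adapts the sampling-process argument of Calinescu et al. (2007).
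- Our score decreases as an element uses up its allowance, as in the budgeted allocation rule of Mehta et al. (2007).
- A failed rounding is used to improve the fractional point, in the spirit of Carr et al. (2000). We implement this with online gradient ascent (Zinkevich, 2003).
- Our hard instance hides a random optimum, as in Nemhauser and Wolsey (1978) and Feldman et al. (2023). Layered $k$-systems of a different kind appear in the streaming lower bounds of Aggarwal (2026).

The new ingredients are the rounding procedure of Section 5 and the $k$-system of Appendix B.

### 2.2 SUBMODULAR BANDIT PROBLEMS

Yue and Guestrin (2011) considered a cardinality constraint, Yu et al. (2016) a knapsack constraint, and Takemori et al. (2020) the constraints studied here. In all three works, the learner observes a reward for each item. For full-bandit feedback, general reductions to offline algorithms give regret of order $T^{2/3}$ (Kakade et al., 2009; Nie et al., 2023). We use the confidence bounds of Abbasi-Yadkori et al. (2011).

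## 3 DEFINITION

Let $\mathcal N$ be a ground set of size $n$. We write $S+e$ for $S\cup\{e\}$.

### 3.1 SUBMODULAR FUNCTION

For $f:2^{\mathcal N}\to\mathbb R$, put $\Delta f(e\mid S)=f(S+e)-f(S)$. The function $f$ is *monotone submodular* if, for each $e$, the gain $\Delta f(e\mid S)$ is non-negative and non-increasing in $S$. All objectives in this paper are monotone submodular and vanish on $\emptyset$. This class is closed under non-negative combinations and under taking the minimum with a non-negative constant.

### 3.2 $k$-SYSTEM AND KNAPSACK CONSTRAINTS

Let $k\ge1$ be an integer. A non-empty family $\mathcal I\subseteq2^{\mathcal N}$ that is closed under subsets is a *$k$-system* if, for all $X,Y\in\mathcal I$,

$$Y+e\notin\mathcal I\ \text{ for every }e\in X\setminus Y\quad\Longrightarrow\quad|X|\le k|Y|.\tag{1}$$

Equivalently, any two maximal independent subsets of any set differ in size by a factor of at most $k$.

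For costs $c_1,\dots,c_l:\mathcal N\to\mathbb R_{>0}$ with $l\ge1$, put $c_j(S)=\sum_{e\in S}c_j(e)$. A set $S$ is *feasible* if $S\in\mathcal I$ and $c_j(S)\le1$ for all $j$. We may assume that every singleton is feasible.

## 4 PROBLEM FORMULATION

In the *offline problem*, the algorithm knows the costs. For any set $S$, it may query $f(S)$ and ask whether $S\in\mathcal I$. Let $OPT$ be a feasible set that maximizes $f$.

We denote by $\alpha^*(k,l)$ the supremum of the expected ratios $\mathbf E[f(S)]/f(OPT)$ that can be guaranteed with polynomially many queries. It is non-increasing in $l$.

### 4.1 ASSUMPTIONS ON THE SCORE FUNCTION AND THE NOISE

In the *bandit problem*, $f=\sum_{i=1}^dw_if_i$. The monotone submodular functions $f_i$ are available through oracles, and the vector $w\ge0$ is unknown. Put $\phi(S)=(f_i(S))_{i=1}^d$. We assume that $\|w\|_2\le B$ and that $\|\phi(S)\|_2\le D$ for feasible $S$.

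In round $t$, the learner selects a feasible set $S_t$ and observes $y_t=f(S_t)+\epsilon_t$. Given the past and $S_t$, the noise $\epsilon_t$ is $R$-sub-Gaussian.

The semi-bandit feedback of Takemori et al. (2020) gives a noisy marginal gain for each item. Summing these gains yields our feedback, with $R$ replaced by $R\sqrt m$ when lists have at most $m$ items.

### 4.2 APPROXIMATION REGRET

The $\alpha$-regret is

$$\mathrm{Reg}_\alpha(T)=\sum_{t=1}^T\bigl(\alpha f(OPT)-f(S_t)\bigr).$$

## 5 ALGORITHM

The offline algorithm maintains a fractional point $x$ that satisfies the knapsack constraints. A sub-algorithm rounds $x$ to a member of $\mathcal I$, and the outcome is used to update $x$. For $\varepsilon\in(0,1/2]$, we set

$$L=\Bigl\lceil\frac{(k+2)n}{\varepsilon}\Bigr\rceil,\qquad \eta=\frac1L,\qquad \rho=1-\frac kL,$$

$$\theta=\frac{\varepsilon^2}{3\ln(l/\varepsilon)},\qquad \kappa=\Bigl\lceil\frac l{\theta\varepsilon}\Bigr\rceil,\qquad N=\Bigl\lceil\frac{2n}\varepsilon\Bigr\rceil^2.$$

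### 5.1 SCORES

The sub-algorithm receives four inputs:

- an objective $F$ with values in $[0,1]$;
- an initial set $H\in\mathcal I$;
- a set $U\subseteq\mathcal N\setminus H$ with $H+e\in\mathcal I$ for all $e\in U$;
- a point $x\in[0,1]^U$.

Each $e\in U$ owns $L$ independent coins, each of which succeeds with probability $x_e/L$. An element can be selected only when one of its coins succeeds.

A *state* consists of the current set $S$ and the numbers $u_e$ of unused coins. For an integer $s\ge0$, let $Z_s$ be a random set that contains each $e\in U$ independently with probability

$$1-(1-x_e/L)^{\min\{s,u_e\}}.$$

Thus $Z_s$ simulates up to $s$ further coins of every element. With the state fixed, we define

$$G_s=\mathbf E[F(S\cup Z_s)],\qquad \mu_s(e)=\mathbf E[\Delta F(e\mid S\cup Z_s)].$$

The *score* of $e$ and the *potential* of the state are

$$\pi(e)=\frac1L\sum_{s=0}^{u_e-1}\rho^s\mu_s(e),\qquad \Psi=\frac kL\sum_{s=0}^\infty\rho^sG_s.$$

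We call $e$ *blocked* if $e\in S$ or $S+e\notin\mathcal I$. Blocked elements keep their unused coins and still take part in $Z_s$.

### 5.2 THE OFFLINE ALGORITHM

> **Algorithm 1 (Sub-algorithm).** Input: $F,H,U,x$.
>
> 1. Set $S=H$. Set $u_e=L$ and $\zeta_e=0$ for $e\in U$.
> 2. Set $\tau=\tau_0$, the largest multiple of $\eta$ that is at most $\frac1k\max_{e\in U}\Delta F(e\mid H)$. If $U=\emptyset$, let $\tau_0=0$.
> 3. While $\tau>0$:
>    - Compute an estimate $\hat\pi(e)$ of every score by fresh sampling.
>    - Let $C$ be the set of unblocked $e$ with $u_e>0$ and $\hat\pi(e)\ge\tau$.
>    - If $C=\emptyset$, decrease $\tau$ by $\eta$.
>    - Otherwise, choose $e\in C$ **with the largest $u_e$**, flip one of its coins, and decrease $u_e$ by one. On success, add $e$ to $S$ and set $\zeta_{e'}=\tau$ for every newly blocked $e'$.
> 4. Return $S$ and $\zeta$.

For the main algorithm, we define

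$$W_s=\frac{\rho^s}{k+1}\left(1-\Bigl(\frac{L-k}{L+1}\Bigr)^{L+1-s}\right)\quad(1\le s\le L+1).$$

This sequence decreases to $W_{L+1}=0$. Hence the weights $\omega_s=W_s-W_{s+1}$ are non-negative.

> **Algorithm 2 (Main algorithm).** Let $\nu=\max_ef(\{e\})$. We may assume $\nu>0$.
>
> For each $v=\nu(1+\varepsilon)^i\le n\nu$ with $i=0,1,\dots$, and each feasible $H$ with $|H|\le\kappa$:
>
> 1. Put $F=\min\{f/v,1\}$ and $b_j=1-c_j(H)$.
> 2. Let $U$ consist of the $e\notin H$ such that $H+e\in\mathcal I$, $\ |H|\,\Delta F(e\mid H)\le F(H)$, and $c_j(e)\le\theta b_j$ for all $j$.
> 3. Put $P=\{x\in[0,1]^U:\sum_ec_j(e)x_e\le(1-\varepsilon)b_j\text{ for all }j\}$ and $x=0$.
> 4. Repeat $N$ times:
>    - Run Algorithm 1 to obtain $S$ and $\zeta$. Record $S$ if it is feasible.
>    - Sample $Z_1,\dots,Z_L$ for the initial state, and put $\hat a_e=\sum_{s=1}^L\omega_s\,\Delta F(e\mid H\cup Z_s)$.
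>    - Replace $x$ by the Euclidean projection of $x+(\hat a-\zeta)/\sqrt N$ onto $P$. Then round each coordinate down to a multiple of $1/N$.
>
> Return the recorded set with the largest value of $f$, or $\emptyset$ if there is none.

### 5.3 THE BANDIT ALGORITHM

Let $\nu_i=\max_ef_i(\{e\})$. Functions with $\nu_i=0$ vanish and are discarded. For a target accuracy $\varepsilon$, put $\varepsilon'=\varepsilon/3$. Let $\mathcal G$ consist of $0$ and the powers of $1-\varepsilon'$ that lie in $[\varepsilon'/(2nd),1]$.

> **Algorithm 3.**
>
> 1. For each $g\in\mathcal G^d$, maximize $\sum_ig_if_i/\nu_i$ by the algorithm of Theorem 1, with accuracy $\varepsilon'$ and failure probability $\delta/2$. Let $\mathcal S$ be the family of outputs.
> 2. In round $t$, select the set $S_t\in\mathcal S$ that maximizes
> $$\hat w_{t-1}\cdot\phi(S)+\beta_{t-1}\|\phi(S)\|_{V_{t-1}^{-1}}.$$

Here

$$V_t=D^2I+\sum_{s\le t}\phi(S_s)\phi(S_s)^{\mathrm T},\qquad \hat w_t=V_t^{-1}\sum_{s\le t}y_s\phi(S_s),$$

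$$\beta_t=DB+R\sqrt{d\ln(1+t/d)+2\ln(2/\delta)}.$$

### 5.4 COMPUTATIONAL COMPLEXITY

Algorithm 1 makes at most $(n+1)L$ iterations. Each score is the mean of a $[0,1]$-valued variable that can be sampled with $2L$ queries. We use $O(L^2\ln(nNL/\varepsilon))$ samples per estimate. By Hoeffding's inequality, for each fixed pair $(v,H)$, all estimates then have error at most $\eta$ with probability at least $1-\varepsilon$.

The projection is a convex quadratic program. Hence each pair $(v,H)$ takes time polynomial in $n,k,l,1/\varepsilon$ and the length of the input numbers. There are at most $(n+1)^\kappa$ choices of $H$.

Algorithm 3 calls the offline algorithm $|\mathcal G|^d=\bigl(O(\varepsilon^{-1}\ln(nd/\varepsilon))\bigr)^d$ times before the first round. It makes no further calls.

## 6 MAIN RESULTS

### 6.1 STATEMENT OF THE MAIN RESULTS

**Theorem 1.** *Let $k,l\ge1$ and $\varepsilon,\delta\in(0,1/2]$. Run Algorithm 2 with accuracy $\varepsilon/8$ independently $\lceil8\varepsilon^{-1}\ln(1/\delta)\rceil$ times, and let $S$ be the best output. Then $S$ is feasible and, with probability at least $1-\delta$,*

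$$f(S)\ge(\alpha_k-\varepsilon)f(OPT).$$

*The running time is polynomial for fixed $l$ and $\varepsilon$. If every cost is at most $\varepsilon^2/(192\ln(8l/\varepsilon))$, it suffices to use $H=\emptyset$, and the time is also polynomial in $l$ and $1/\varepsilon$.*

**Theorem 2.** *Let $k\ge3$ and $\varepsilon>0$. There are an integer $l$ and a constant $c>0$ such that the following holds for infinitely many $n$. For every randomized algorithm that makes at most $2^{cn}$ queries, there is an instance with $n$ elements, a $k$-system and $l$ knapsacks on which, with probability at least $1-2^{-cn}$, every feasible set $S$ that the algorithm queries or outputs satisfies*

$$f(S)\le(\alpha_k+\varepsilon)f(OPT).$$

*The instance satisfies $f\le1$ and $f(OPT)\ge1/2$.*

The two theorems give the threshold.

**Corollary 1.** *For every $k\ge3$,*

$$\lim_{l\to\infty}\alpha^*(k,l)=\inf_l\alpha^*(k,l)=\frac{1-\mathrm e^{-(k+1)}}{k+1}.$$

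**Theorem 3.**

*(i) Let $k,l\ge1$, $\varepsilon,\delta\in(0,1/2]$ and $\alpha=\alpha_k-\varepsilon>0$. With probability at least $1-\delta$, Algorithm 3 satisfies*

$$\mathrm{Reg}_\alpha(T)\le2\beta_T\sqrt{2dT\ln(1+T/d)}\quad\text{for all }T.$$

*It runs in polynomial time for fixed $l,d,\varepsilon$.*

*(ii) Let $k\ge3$ and $\alpha>\alpha_k$. There are $l$ and $c>0$ such that the following holds for infinitely many $n$ and all $T\le2^{cn}$. For every learner that makes at most $2^{cn}$ queries, there is an instance on which*

$$\mathrm{Reg}_\alpha(T)\ge\frac{\alpha-\alpha_k}4\,T$$

*with probability at least $1-2^{-cn}$. This holds even for $d=1$ and noiseless semi-bandit feedback.*

**Remark 1.**

1. For $k=1$, the threshold is $1-1/\mathrm e$ (Nemhauser and Wolsey, 1978; Chekuri et al., 2010). For $k=2$, Theorem 1 applies, but we do not prove a matching hardness result.
2. The number of knapsacks in Theorem 2 depends on $\varepsilon$. We do not determine $\alpha^*(k,l)$ for an individual $l$.
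3. The costs in Theorem 2 tend to zero as $n$ grows. Hence the ratio in the small-cost part of Theorem 1 is also optimal for $k\ge3$.

### 6.2 SKETCH OF THE PROOFS

**Theorem 1.** Every selected element outside $H$ has a successful coin, so the knapsack constraints hold by concentration. The difficulty is the loss caused by the $k$-system.

The potential $\Psi$ is the expected value that we would obtain if all elements flipped coins in parallel until a geometric stopping time. For a suitable $x$, its initial value is at least about

$$\int_0^\infty k\mathrm e^{-kt}\bigl(1-\mathrm e^{-\min\{t,1\}}\bigr)\,dt=\alpha_k.$$

In expectation, $\Psi$ grows by $k$ times the total score of the selected elements. At the end, it exceeds $F(S)$ by at most the $x$-weighted scores of the blocked elements, up to a small error. By (1), the first quantity pays for the second, provided that elements are selected in decreasing order of score.

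This order is not automatic, because a failed coin can raise the scores of other elements. However, it raises only the scores of elements with more unused coins. For this reason, Algorithm 1 chooses the largest $u_e$. The vector $\hat a-\zeta$ measures how far $x$ is from being suitable, and gradient ascent removes this error on average.

**Theorem 2.** We divide the ground set into blocks and hide one unit of the optimum in each block. Without knowing the hidden set, an algorithm that takes $z$ units from a block obtains value about $1-\mathrm e^{-z}$.

We design the $k$-system so that the algorithm can do no better than to make $z$ exponentially distributed over the blocks, with mean $1/k$. One knapsack per block enforces $z\le1$. The resulting value is the same integral as above.

The main task is to verify (1), which forbids a small set from blocking a large one. For this purpose, we arrange the blocks in layers of geometrically increasing size and decreasing weight. Each constraint then pools all layers up to a given one.

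## 7 CONCLUSIONS

We determined the optimal ratio under a $k$-system and an arbitrary fixed number of knapsacks for every $k\ge3$. The result holds both offline and for linear submodular bandits of fixed dimension.

Our algorithms establish the threshold, but they are much slower than that of Takemori et al. (2020). They also evaluate the known functions on infeasible sets, and the bandit algorithm is exponential in $d$. Removing these limitations and settling the case $k=2$ remain open.

---

# APPENDIX

## A PROOF OF THEOREM 1

In this section, $\varepsilon$ is the accuracy with which Algorithm 2 is run.

### A.1 CHOICE OF $v$ AND $H$

Since $\nu\le f(OPT)\le n\nu$, one of the values $v$ satisfies $(1-\varepsilon)f(OPT)\le v\le f(OPT)$. We fix this $v$, so that $F(OPT)=1$.

Order $OPT$ greedily with respect to $F$, and let $H$ consist of its first $\min\{\kappa,|OPT|\}$ elements. Every $o\in OPT\setminus H$ satisfies $H+o\in\mathcal I$ and $\kappa\,\Delta F(o\mid H)\le F(H)\le1$. Such an element is missing from $U$ only if $c_j(o)>\theta b_j$ for some $j$, and there are at most $l/\theta$ of these. Hence $O=OPT\cap U$ satisfies

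$$F(H\cup O)\ge1-\frac l{\theta\kappa}\ge1-\varepsilon.\tag{2}$$

Put $y=(1-\varepsilon)\mathbf 1_O$. Then $y\in P$.

We analyze the process in which every estimate is clipped to $[\pi(e)-\eta,\pi(e)+\eta]$. By Section 5.4, for our pair $(v,H)$ it coincides with the actual process with probability at least $1-\varepsilon$.

### A.2 SOLUTIONS OF THE SUB-ALGORITHM

Fix $x\in P$. We first describe the effect of one coin.

Suppose that Algorithm 1 flips a coin of $e$. Put $p=x_e/L\le\eta$, and let $u$ be the value of $u_e$ before the flip. Superscripts $+$ and $-$ denote the states after success and after failure. By submodularity, $\mu_s^+\le\mu_s^-$ coordinatewise.

For $s<u$, the law of $Z_s$ does not change. Thus

$$G_s^-=G_s,\qquad G_s^+=G_s+\mu_s(e),\qquad \mu_s^-=\mu_s\qquad(s<u).\tag{3}$$

For $s\ge u$, the old $Z_s$ has the law of the new $Z_s$ with $e$ added independently with probability $p$. Thus

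$$G_s=pG_s^++(1-p)G_s^-,\qquad \mu_s=p\mu_s^++(1-p)\mu_s^-\qquad(s\ge u).\tag{4}$$

In addition, the sum that defines $\pi(e)$ loses one non-negative term. We obtain four facts.

- **(a)** The expected increase of $\Psi$ is $p\frac kL\sum_{s<u}\rho^s\mu_s(e)=kp\,\pi(e)$.
- **(b)** No score increases in expectation.
- **(c)** After a success, no score increases.
- **(d)** After a failure, $\pi(e')$ does not increase if $u_{e'}\le u$, since only indices $s<u$ occur in it. Any other score increases by at most $\eta$, since $\mu_s^--\mu_s\le p$.

**Lemma 1.** *Throughout Algorithm 1, every unblocked element satisfies $\pi(e)\le\tau+2\eta$.*

*Proof.* Initially, $\pi(e)\le\Delta F(e\mid H)/k\le\tau_0+\eta$.

Just before $\tau$ is decreased, every unblocked element has $u_e=0$ or $\hat\pi(e)<\tau$. Hence its score is at most $\tau+\eta$, and the claim survives the decrease.

Now suppose that a coin of $e$ is flipped. By (c) and (d), it suffices to consider an unblocked $e'$ with $u_{e'}>u_e$ before the flip. By the choice of $e$, we have $e'\notin C$. Hence $\pi(e')\le\tau+\eta$ before the flip, and $\pi(e')\le\tau+2\eta$ after it. ∎

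Let $\Psi_0$ be the initial potential. Let $\Lambda$ be the sum of the values of $\tau$ over all successful flips.

**Lemma 2.** *The output of Algorithm 1 satisfies*

$$\mathbf E[F(S)]\ge\Psi_0+\mathbf E\bigl[k\Lambda-\langle\zeta,x\rangle\bigr]-\varepsilon.$$

*Proof.* When a coin of $e$ is flipped, we have $\pi(e)\ge\tau-\eta$. Given the past and the estimates, the coin succeeds with probability $p$. There are at most $n$ successes. Summing (a) over the iterations gives

$$\mathbf E[\Psi_{\rm end}]\ge\Psi_0+k\,\mathbf E[\Lambda]-kn\eta.\tag{5}$$

In any state, $G_s$ is constant for $s\ge L$. Summation by parts gives

$$\Psi=F(S)+\sum_{s=1}^L\rho^s(G_s-G_{s-1}).\tag{6}$$

By submodularity,

$$G_s-G_{s-1}\le\sum_{e:\,u_e\ge s}\frac{x_e}L\,\mu_{s-1}(e).$$

Therefore

$$\Psi_{\rm end}\le F(S)+\sum_ex_e\,\pi_{\rm end}(e).\tag{7}$$

Fix $e$. Consider the first moment at which $e$ is blocked, or the end of the run if there is no such moment. At this moment, $\pi(e)\le\zeta_e+2\eta$. In the first case, this follows from Lemma 1 and (c). In the second case, it follows from Lemma 1 with $\tau=0$.

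By (b), $\pi(e)$ is a supermartingale over a bounded number of iterations. Optional stopping gives

$$\mathbf E[\pi_{\rm end}(e)]\le\mathbf E[\zeta_e]+2\eta.$$

Combining this with (5), (7) and $(k+2)n\eta\le\varepsilon$ proves the lemma. ∎

**Lemma 3.** *We have*

$$\Psi_0\ge F(H)+W_1\bigl(1-2\varepsilon-F(H)\bigr)-\langle\mathbf E[\hat a],\,y-x\rangle.$$

*Proof.* All quantities refer to the initial state. Let $1\le s\le L$.

We can obtain $Z_s$ from $Z_{s-1}$ by going through the elements and adding each $e$ with probability $x_e/L$. By submodularity, the expected gain at $e$ is at least $(x_e/L)\mu_s(e)$. Hence

$$L(G_s-G_{s-1})\ge\langle\mu_s,x\rangle.$$

Monotonicity, submodularity and (2) give $\sum_{o\in O}\mu_s(o)\ge1-\varepsilon-G_s$. Hence $\langle\mu_s,y\rangle\ge1-2\varepsilon-G_s$. Since $G_0=F(H)$, we obtain

$$L(G_s-G_{s-1})+(G_s-G_0)\ge1-2\varepsilon-F(H)-\langle\mu_s,y-x\rangle.\tag{8}$$

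Multiply (8) by $\omega_s$ and sum over $s$. On the left, write each $G_s-G_0$ as a sum of increments. The coefficient of $G_s-G_{s-1}$ is then

$$L\omega_s+W_s=(L+1)W_s-LW_{s+1}=\rho^s.$$

The last equality follows from the definition of $W_s$ and $L\rho=L-k$. By (6), the left side equals $\Psi_0-F(H)$. On the right, $\sum_s\omega_s=W_1$ and $\sum_s\omega_s\mu_s=\mathbf E[\hat a]$. ∎

The next lemma is the only place where we use (1).

**Lemma 4.** *In every run, $\langle\zeta,y\rangle\le k\Lambda+(1-1/k)F(H)$.*

*Proof.* For $z\in(0,\tau_0]$, let $Y_z$ consist of $H$ and the elements selected while $\tau\ge z$. Put

$$X_z=H\cup\{o\in O:\zeta_o\ge z\}.$$

Both sets belong to $\mathcal I$. Since $\tau$ never increases, each element of $X_z\setminus Y_z$ was blocked by a subset of $Y_z$, so it cannot be added to $Y_z$. By (1),

$$|\{o\in O:\zeta_o\ge z\}|\le k\,|Y_z\setminus H|+(k-1)|H|.$$

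Integrating over $z$ gives

$$\sum_{o\in O}\zeta_o\le k\Lambda+(k-1)|H|\tau_0.$$

By the definitions of $U$ and $\tau_0$, we have $|H|\tau_0\le F(H)/k$. ∎

**Proposition 1.** *For every $x\in P$, the output of Algorithm 1 satisfies*

$$\mathbf E\bigl[F(S)\,\mathbf 1[S\text{ is feasible}]\bigr]\ge\alpha_k-4\varepsilon-\mathbf E\langle\hat a-\zeta,\,y-x\rangle.$$

*Proof.* Lemmas 2, 3 and 4 give

$$\mathbf E[F(S)]\ge W_1(1-2\varepsilon)+\Bigl(\frac1k-W_1\Bigr)F(H)-\varepsilon-\mathbf E\langle\hat a-\zeta,y-x\rangle.$$

We have $W_1\le1/(k+1)$, so the second term is non-negative. Moreover,

$$\Bigl(\frac{L-k}{L+1}\Bigr)^L\le\exp\Bigl(-\frac{(k+1)L}{L+1}\Bigr)\le\mathrm e^{-(k+1)}+\frac{k+1}{L+1}.$$

Hence $W_1\ge\alpha_k-2/L\ge\alpha_k-\varepsilon$, and the first term is at least $\alpha_k-2\varepsilon$.

Since $F\le1$, it remains to show that $S$ is infeasible with probability at most $\varepsilon$. We always have $S\in\mathcal I$. If $U=\emptyset$, then $S=H$ is feasible. Otherwise, every $b_j$ is positive.

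Suppose that all coins are drawn in advance, and let $Z$ be the set of elements with a successful coin. Then $S\setminus H\subseteq Z$. The variable $c_j(Z)$ is a sum of independent terms in $[0,\theta b_j]$. Its mean is at most $(1-\varepsilon)b_j$, and its variance is at most $\theta b_j^2$. Bernstein's inequality gives

$$\Pr[c_j(Z)>b_j]\le\exp\Bigl(-\frac{\varepsilon^2}{3\theta}\Bigr)=\frac\varepsilon l.$$

A union bound over $j$ completes the proof. ∎

### A.3 PROOF OF THE THEOREM

Let $x^i$ and $g^i\in[-1,1]^U$ be the values of $x$ and $\hat a-\zeta$ in the $i$-th repetition.

Projection onto $P$ does not increase the distance to $y$. Rounding down keeps the point in $P$ and increases the squared distance by at most $2n/N$. Hence

$$\|x^{i+1}-y\|^2\le\|x^i-y\|^2-\frac2{\sqrt N}\langle g^i,y-x^i\rangle+\frac{3n}N.$$

Summing over $i$ and using $\|x^1-y\|^2\le n$, we obtain

$$\frac1N\sum_{i=1}^N\langle g^i,y-x^i\rangle\le\frac{2n}{\sqrt N}\le\varepsilon.$$

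Apply Proposition 1 to each repetition, conditionally on the earlier ones. It follows that the largest recorded value of $F$ has expectation at least $\alpha_k-5\varepsilon$.

Passing from clipped to actual estimates loses at most $\varepsilon$. Since $f\ge vF$ and $v\ge(1-\varepsilon)f(OPT)$, the output of Algorithm 2 satisfies

$$\mathbf E[f(S)]\ge(\alpha_k-7\varepsilon)f(OPT).$$

Because $0\le f(S)\le f(OPT)$, we have $f(S)\ge(\alpha_k-8\varepsilon)f(OPT)$ with probability at least $\varepsilon$. Therefore, one of $\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$ runs reaches this value with probability at least $1-\delta$.

If all costs are at most $\theta$, then $H=\emptyset$ gives $U=\mathcal N$. Thus (2) holds, and the rest of the proof is unchanged. The running time was bounded in Section 5.4. Replacing $\varepsilon$ by $\varepsilon/8$ gives Theorem 1. ∎

## B PROOF OF THEOREM 2

We fix $k\ge3$. The notation introduced below is local to this section.

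### B.1 AN INTEGRAL IDENTITY

For $z,t\ge0$, define

$$g_t(z)=k\min\{z,t\}+\mathbf 1[z>t].$$

This function is non-decreasing in $z$. For $z\in[0,1]$, define

$$q(z)=\frac{1-\mathrm e^{-z}+\mathrm e^{-(k+1)}(\mathrm e^{kz}-1)}{1-\mathrm e^{-(k+1)}}.$$

The function $q$ is an increasing bijection of $[0,1]$. Let $h$ be its inverse.

**Lemma 5.** *We have $h(u)\ge0.7u$ for $u\in[0,1]$. For $z\in[0,1]$,*

$$1-\mathrm e^{-z}=\alpha_k\int_0^1g_{h(u)}(z)\,du.\tag{9}$$

*Proof.* Since $1-\mathrm e^{-z}\le z$ and $\mathrm e^{kz}-1\le z(\mathrm e^k-1)$, we have

$$q(z)\le z\Bigl(1+\frac{\mathrm e^{-1}}{1-\mathrm e^{-(k+1)}}\Bigr)\le1.4z.$$

This proves the first claim.

The integral in (9) equals $k\int_0^z(1-q(y))\,dy+q(z)$. It vanishes at $z=0$, and its derivative is

$$k(1-q(z))+q'(z)=\frac{k\bigl(\mathrm e^{-z}-\mathrm e^{kz-k-1}\bigr)+\mathrm e^{-z}+k\mathrm e^{kz-k-1}}{1-\mathrm e^{-(k+1)}}=\frac{\mathrm e^{-z}}{\alpha_k}.$$

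This proves (9). ∎

### B.2 THE INSTANCE

**Layers and blocks.** Put

$$a=\max\{6,\lceil4/\varepsilon\rceil\},\qquad \gamma=\frac1a,\qquad \sigma=\frac\gamma{2k},\qquad J=a^2.$$

Let $M_{-1}=0$ and $M_j=a^{J-j}(a+1)^j$ for $0\le j\le J$. Then $M_j=(1+\gamma)M_{j-1}$ for $j\ge1$.

For $0\le i\le J$, *layer* $i$ is a family $\mathcal B_i$ of $m_i=M_i-M_{i-1}$ *blocks*. We have

$$m_i\ge a^{J-1}\ge8/\gamma.\tag{10}$$

Fix integers $C\ge\max\{M_J,\ln(1/\sigma)\}$ and $K\ge2\mathrm eC/\sigma$. Let $r$ be a large multiple of $2ka$. The blocks are disjoint sets of $Kr$ elements each, and $\mathcal N$ is their union. Thus $n=KM_Jr$, and only $r$ grows with $n$.

We write $S_b=S\cap b$ for a block $b$. We write $S_{\le j}$ for the part of $S$ in layers $0,\dots,j$.

**The hidden set.** Let $O$ consist of a uniformly random set of $r$ elements from each block. The *load* of $S$ on a block $b$ is

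$$z_b(S)=\frac{|S_b\setminus O|+\min\{|S_b\cap O|,\sigma r\}}r.$$

**The knapsacks.** There is one knapsack for each block $b$, so $l=M_J$. Its cost is $2/(2r+1)$ on $b$ and $1/((2r+1)n)$ elsewhere. A set $S$ satisfies it if and only if $|S_b|\le r$.

**The family $\mathcal I$.** For $0\le i\le j\le J$, put

$$u_{ij}=1-\frac{M_{i-1}}{M_j},\qquad h_{ij}=h(u_{ij}).$$

The number $h_{ij}$ is non-decreasing in $j$. Let $\mathcal T$ be the finite set of all $h_{ij}$. Define

$$\Phi_i(t,S)=\sum_{b\in\mathcal B_i}g_t(z_b(S)),\qquad \Gamma_j(S)=\sum_{i=0}^j\ \max_{t\in\mathcal T,\ t\ge h_{ij}}\Phi_i(t,S).$$

A set $S$ belongs to $\mathcal I$ if it satisfies both of the following conditions for every $0\le j\le J$:

- $(\mathrm A_j)$: $\ S_{\le j}\subseteq O$ or $|S_{\le j}|\le rM_j/k$;
- $(\mathrm B_j)$: $\ \Gamma_j(S)\le(1+\gamma)M_j$.

Both conditions depend only on $S_{\le j}$ and are inherited by subsets. The set $O$ is feasible, because $z_b(O)=\sigma$ and $g_t(\sigma)\le1+k\sigma\le1+\gamma$.

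Adding one element raises one load by at most $1/r\le1/k$. This gives the following property.

> $(\ast)$ Adding an element of $b\in\mathcal B_i$ to $S$ increases $\Phi_i(t,S)$ by at most $2$, and does not change it if $z_b(S)>t$. The other layers are not affected.

In particular, every singleton is feasible.

**The objective.** Put $\lambda=1-1/r$. For integers $0\le o\le r$, let

$$\psi(o)=\lambda^{\min\{o,\sigma r\}}\Bigl(1-\frac{\max\{o-\sigma r,0\}}r\Bigr).$$

We define

$$f_b(S)=\min\Bigl\{1-\sigma,\ 1-\lambda^{|S_b\setminus O|}\,\psi(|S_b\cap O|)\Bigr\},\qquad f=\frac1J\sum_{i=1}^J\frac1{m_i}\sum_{b\in\mathcal B_i}f_b.$$

To check submodularity, write $y=|S_b\setminus O|$ and $o=|S_b\cap O|$, and consider the second expression in the minimum. A new element of $b\setminus O$ has gain $\lambda^y\psi(o)/r$. A new element of $b\cap O$ has gain $\lambda^{y+\min\{o,\sigma r\}}/r$. Both gains are non-negative and non-increasing in $y$ and $o$.

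Hence $f$ is monotone submodular. Moreover, $f(\emptyset)=0$ and $f(OPT)=f(O)=1-\sigma$.

### B.3 THE FAMILY IS A $k$-SYSTEM

We first show that only large sets can block an element. This step requires $k\ge3$.

**Lemma 6.** *Let $Y\in\mathcal I$ and $e\notin Y$.*

1. *If $Y+e$ violates $(\mathrm A_j)$, then $|Y_{\le j}|\ge rM_j/k$.*
2. *If $Y+e$ violates $(\mathrm B_j)$, then $|Y_{\le j}|\ge rM_j/k^2$.*

*Proof.* The first claim holds because $rM_j/k$ is an integer.

For the second claim, $(\ast)$ and (10) give

$$\Gamma_j(Y)>(1+\gamma)M_j-2\ge M_j.$$

For $i\le j$, let $t_i\ge h_{ij}$ attain the maximum in $\Gamma_j(Y)$. Call $b\in\mathcal B_i$ *high* if $z_b(Y)>t_i$. Let $pM_j$ be the number of high blocks, and put $\beta=|Y_{\le j}|/(rM_j)$. The loads in layers $0,\dots,j$ sum to at most $\beta M_j$. Hence

$$k\beta+p\ge1.\tag{11}$$

Assign to layer $i$ the interval $[1-M_i/M_j,\,u_{ij}]$, and divide it equally among the blocks of that layer. This partitions $[0,1]$ into intervals of length $1/M_j$. On the interval of a high block $b\in\mathcal B_i$, we have $h(u)\le h_{ij}<z_b(Y)$. The intervals of the high blocks have total length $p$, and $h$ is increasing. By Lemma 5,

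$$\beta\ge\int_0^ph(u)\,du\ge0.35p^2.$$

Suppose that $\beta<1/k^2$. Then (11) gives $p>(k-1)/k$, so

$$\beta>\frac{0.35(k-1)^2}{k^2}\ge\frac{1.4}{k^2}.$$

This is a contradiction. ∎

**Proposition 2.** *For every choice of $O$, the family $\mathcal I$ is a $k$-system.*

*Proof.* Let $X,Y\in\mathcal I$, and suppose that $Y+e\notin\mathcal I$ for all $e\in X\setminus Y$. We may assume that $X\setminus Y\ne\emptyset$.

Let $j$ be the largest index such that $Y+e$ violates $(\mathrm A_j)$ or $(\mathrm B_j)$ for some $e\in X\setminus Y$. All elements of $X$ in layers above $j$ then belong to $Y$. It therefore suffices to prove that $|X_{\le j}|\le k|Y_{\le j}|$.

**Case One: $X_{\le j}\not\subseteq O$.** Condition $(\mathrm A_j)$ for $X$ and Lemma 6 give

$$|X_{\le j}|\le rM_j/k\le k|Y_{\le j}|.$$

**Case Two: $X_{\le j}\subseteq O$.** Let $j_0\le j$ be the largest index such that $Y+e$ violates $(\mathrm A_{j_0})$ for some $e\in X\setminus Y$. If there is none, put $j_0=-1$ and $\Gamma_{-1}=0$. By Lemma 6,

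$$|X_{\le j_0}|\le rM_{j_0}\le k|Y_{\le j_0}|.\tag{12}$$

If $j_0=j$, we are done. Otherwise, some $Y+e$ violates $(\mathrm B_j)$. Let $X'$ and $Y'$ be the parts of $X$ and $Y$ in layers $j_0+1,\dots,j$, and put $M'=M_j-M_{j_0}$. We show that $|X'|\le k|Y'|$.

For $i\le j$, define

$$\Phi_i^*=\max_{t\in\mathcal T,\ t\ge h_{ij}}\Phi_i(t,Y),\qquad t_i=\max\{t\in\mathcal T:\Phi_i(t,Y)\ge\Phi_i^*-2\}.$$

Call a block $b\in\mathcal B_i$ with $j_0<i\le j$ *low* if $z_b(Y)\le t_i$. Let $Q$ be the number of low blocks.

*Step 1: every $e\in X'\setminus Y$ lies in a low block.* Let $e\in b\in\mathcal B_i$. By the choice of $j_0$ and $j$, the set $Y+e$ violates $(\mathrm B_{j'})$ for some $i\le j'\le j$. Hence adding $e$ strictly increases the $i$-th term of $\Gamma_{j'}$. Let $t$ attain the maximum in this term for $Y+e$. Since $h_{ij'}\le h_{ij}$,

$$\Phi_i(t,Y+e)>\max_{t'\in\mathcal T,\ t'\ge h_{ij'}}\Phi_i(t',Y)\ge\max\{\Phi_i(t,Y),\Phi_i^*\}.$$

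By $(\ast)$, it follows that $z_b(Y)\le t$ and $\Phi_i(t,Y)\ge\Phi_i^*-2$. Thus $z_b(Y)\le t\le t_i$, and $b$ is low.

*Step 2: there are few low blocks.* By $(\ast)$, we have $\Gamma_j(Y)>(1+\gamma)M_j-2$. Since $h_{ij}\ge h_{ij_0}$ for $i\le j_0$, we also have

$$\sum_{i\le j_0}\Phi_i^*\le\Gamma_{j_0}(Y)\le(1+\gamma)M_{j_0}.$$

Subtracting and using (10), we obtain

$$\sum_{j_0<i\le j}\Phi_i(t_i,Y)\ge(1+\gamma)M'-4(j-j_0)\ge\Bigl(1+\frac\gamma2\Bigr)M'.$$

On the other hand, the definitions of $g_t$ and $z_b$ give

$$\sum_{j_0<i\le j}\Phi_i(t_i,Y)\le k\Bigl(\frac{|Y'\setminus O|}r+\sigma M'\Bigr)+M'-Q.$$

Since $k\sigma=\gamma/2$, we conclude that $rQ\le k|Y'\setminus O|$.

Finally, $X'\subseteq O$, and each block contains $r$ elements of $O$. The two steps give

$$|X'|\le|Y'\cap O|+rQ\le k|Y'|.$$

Together with (12), this completes the proof. ∎

### B.4 SETS THAT DO NOT REVEAL THE HIDDEN SET

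Call $S$ *revealing* if some block satisfies $|S_b|\le Cr$ and $|S_b\cap O|>\sigma r$.

**Lemma 7.** *If $S$ is feasible and not revealing, then $f(S)\le(\alpha_k+\varepsilon)f(OPT)$.*

*Proof.* Feasibility gives $|S_b|\le r$, so $|S_b\cap O|\le\sigma r$ for every block. Hence $z_b:=z_b(S)=|S_b|/r\le1$. Since $0\le\mathrm e^{-1/r}-\lambda\le1/r^2$,

$$f_b(S)\le1-\lambda^{rz_b}\le1-\mathrm e^{-z_b}+\frac1r.\tag{13}$$

Fix $i\ge1$ and put $u_{i,i-1}=0$. For $i\le j\le J$, the interval $(u_{i,j-1},u_{ij}]$ has length $m_i/M_j\le\gamma$. The remaining interval $(u_{iJ},1]$ has length $(1+\gamma)^{-(J-i+1)}$.

Let $z\in[0,1]$. For $u\in(u_{i,j-1},u_{ij}]$, we have $\min\{z,h(u)\}\le\min\{z,h_{ij}\}$. We also have $\mathbf 1[z>h(u)]=\mathbf 1[z>h_{ij}]$, unless this interval contains $q(z)$. Since $g_t(z)\le k+1$,

$$\int_0^1g_{h(u)}(z)\,du\le\sum_{j=i}^J\frac{m_i}{M_j}\,g_{h_{ij}}(z)+\gamma+(k+1)(1+\gamma)^{-(J-i+1)}.$$

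Apply this bound and (9) to each $z_b$, average within each layer, and sum over the layers. Since $\sum_{i=1}^j\Phi_i(h_{ij},S)\le\Gamma_j(S)$, we obtain

$$\sum_{i=1}^J\frac1{m_i}\sum_{b\in\mathcal B_i}\bigl(1-\mathrm e^{-z_b}\bigr)\le\alpha_k\Bigl(\sum_{j=1}^J\frac{\Gamma_j(S)}{M_j}+J\gamma+\frac{k+1}\gamma\Bigr).$$

Now use $(\mathrm B_j)$, $(k+1)\alpha_k\le1$ and $1/\gamma=J\gamma$. The right side is at most $J\bigl(\alpha_k(1+2\gamma)+\gamma\bigr)$.

By (13), $1/r\le\gamma$ and $\alpha_k\le1/4$, it follows that $f(S)\le\alpha_k+3\gamma$. Since $\alpha_k+4\gamma\le1$,

$$f(S)\le(\alpha_k+4\gamma)(1-\gamma)\le(\alpha_k+\varepsilon)f(OPT).\qquad∎$$

Let $f^0$ and $\mathcal I^0$ be given by the formulas of Section B.2 with $O$ replaced by $\emptyset$. They do not depend on the hidden set.

**Lemma 8.** *If $S$ is not revealing, then $f(S)=f^0(S)$, and $S\in\mathcal I$ if and only if $S\in\mathcal I^0$.*

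*Proof.* If $|S_b|\le Cr$, then $|S_b\cap O|\le\sigma r$, and both versions of $f_b(S)$ equal $\min\{1-\sigma,1-\lambda^{|S_b|}\}$. If $|S_b|>Cr$, both equal $1-\sigma$, because $\psi(o)\le\lambda^o$ and $\lambda^{Cr}\le\sigma$.

We turn to independence. If some block has $|S_b|>Cr$, then $|S|>rM_J=|O|$, and $(\mathrm A_J)$ fails in both systems.

Otherwise, $|S_b\cap O|\le\sigma r$ for all blocks. The loads then agree in the two systems, and so do the conditions $(\mathrm B_j)$. Moreover, $S_{\le j}\subseteq O$ implies $|S_{\le j}|\le\sigma rM_j\le rM_j/k$. Hence the conditions $(\mathrm A_j)$ also agree. ∎

### B.5 PROOF OF THE THEOREM

Any $\sigma r$ given elements of a block all belong to $O$ with probability at most $K^{-\sigma r}$. Hence a fixed set is revealing with probability at most

$$M_J\binom{Cr}{\sigma r}K^{-\sigma r}\le M_J\Bigl(\frac{\mathrm eC}{\sigma K}\Bigr)^{\sigma r}\le M_J\,2^{-\sigma r}.$$

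Put $c=\sigma/(3KM_J)$, so that $\sigma r=3cn$. Fix the random bits of the algorithm, and run it with the oracles of $f^0$ and $\mathcal I^0$ for at most $2^{cn}$ queries. The queries and the output of this run do not depend on $O$. For large $r$, the probability that one of them is revealing is at most

$$(2^{cn}+1)\,M_J\,2^{-3cn}\le2^{-cn}.$$

Suppose that none of them is revealing. By Lemma 8 and induction on the queries, the run with $f$ and $\mathcal I$ is the same. Lemma 7 then applies to every feasible set that is queried or output.

Averaging over the random bits, we find a fixed $O$ for which this event has probability at least $1-2^{-cn}$. By Proposition 2, this $O$ gives a valid instance. ∎

## C PROOF OF THEOREM 3

**Part (i).** We may assume that $f\ne0$. Put $\bar\nu=\max_iw_i\nu_i$. Since singletons are feasible, $\bar\nu\le f(OPT)$.

Round each $w_i\nu_i/\bar\nu$ down to a number $g_i\in\mathcal G$. Then

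$$g_i\ge(1-\varepsilon')\frac{w_i\nu_i}{\bar\nu}-\frac{\varepsilon'}{nd}.$$

Let $f'=\bar\nu\sum_ig_if_i/\nu_i$. We have $f'\le f$. Since $f_i\le n\nu_i$, we also have $f'(OPT)\ge(1-2\varepsilon')f(OPT)$. By Theorem 1, with probability at least $1-\delta/2$, the set $S^*\in\mathcal S$ computed for this $g$ satisfies

$$f(S^*)\ge(\alpha_k-\varepsilon')(1-2\varepsilon')f(OPT)\ge\alpha f(OPT).$$

We now use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemmas 10 and 11), with regularization parameter $D^2$.

- With probability at least $1-\delta/2$, we have $\|\hat w_t-w\|_{V_t}\le\beta_t$ for all $t\ge0$.
- For every $T$, we have $\sum_{t=1}^T\|\phi(S_t)\|^2_{V_{t-1}^{-1}}\le2d\ln(1+T/d)$.

Suppose that both probabilistic events occur. The upper confidence bound of $S_t$ is at least that of $S^*$, which is at least $f(S^*)$. Hence

$$\alpha f(OPT)-f(S_t)\le f(S^*)-f(S_t)\le2\beta_{t-1}\|\phi(S_t)\|_{V_{t-1}^{-1}}.$$

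Summing over $t$ and applying the Cauchy–Schwarz inequality gives the regret bound. The running time was bounded in Section 5.4.

**Part (ii).** Apply Theorem 2 with $\varepsilon=(\alpha-\alpha_k)/2$, and take $d=1$, $f_1=f$ and $w_1=1$.

One round of noiseless semi-bandit feedback can be simulated by at most $n+1$ value queries, one of which is $S_t$. For a sufficiently small $c$ and large $n$, the whole interaction is therefore an algorithm covered by Theorem 2. With the stated probability, every round contributes at least

$$\varepsilon f(OPT)\ge\frac{\alpha-\alpha_k}4$$

to the regret. ∎
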